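\documentclass[reqno,twoside]{amsart}
\usepackage{a4wide,amsmath,amssymb,amsthm,enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Ds}{(-\Delta)^s}
\newcommand{\go}{\rightsquigarrow}

\keywords{Fractional Laplacian, bilinear system, approximate controllability, scalar control, reachable set, minimal time}

\begin{document}
\title[Bilinear controllability of a fractional diffusion equation]{Approximate controllability of a bilinear fractional diffusion equation: one scalar control, reachable sets and minimal time}
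\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the equation $\rho_t+\Ds\rho=v\rho\chi_\omega$, $0<s<1$, with zero exterior condition, in a bounded Lipschitz domain $\Omega$. No a priori bound is imposed on the control. We first take $v=u(t)\mu(x)$, where the smooth, compactly supported profile $\mu$ has a unique maximum point $a$ and a unique minimum point $b$. We assume an irreducibility condition, which is generic and which holds in dimension one whenever $\mu''(a)\ne0$. We prove that the scalar control $u$ steers every bounded continuous state with opposite signs at $a$ and $b$ arbitrarily close to every target in $L^2(\Omega)$, in any time. For equal signs this fails in small time. Next, for distributed controls on a Lipschitz open set $\omega$, we determine the closure of the reachable set for every nonzero initial state and every time. It is either $L^2(\Omega)$ or a translate of an explicit convex cone. This gives the minimal time of approximate controllability, and the limit of the optimal final states as the control cost and the control constraints are removed.
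\end{abstract}
\maketitle

\section{Introduction}
Let $\Omega\subset\R^N$ ($N\ge1$) be a bounded Lipschitz domain, $\omega\subset\Omega$ a nonempty Lipschitz open set, $0<s<1$ and $T>0$. We write $\omega_T:=\omega\times(0,T)$ and consider the bilinear system
\begin{equation}\label{model}
\left\{\begin{array}{rlll}
\rho_t+\Ds\rho&=v\rho\chi_\omega&\hbox{in}&\Omega\times(0,T),\\
\rho&=0&\hbox{in}&(\R^N\setminus\Omega)\times(0,T),\\
\rho(\cdot,0)&=\rho^0&\hbox{in}&\Omega.
\end{array}\right.
\end{equation}
Our problem is to find the closure in $L^2(\Omega)$ of the reachable set
\[
\cR_T(\rho^0):=\{\rho(\cdot,T):\ v\in L^\infty(\omega_T)\}.
\]
We also ask what can be done when the shape $\mu\in C_c^\infty(\omega)$ of the control is frozen and only its intensity is free. The corresponding reachable set is
\[
\cR^\mu_T(\rho^0):=\{\rho(\cdot,T):\ v(x,t)=u(t)\mu(x),\ u\in L^\infty(0,T)\}.
\]

Mophou, Kenne and Warma \cite{MKW} sought to bring the solution of \eqref{model} near a target $\rho^d$ by solving
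\begin{equation}\label{opt}
\min_{m\le v\le M}\ \frac12\|\rho(\cdot,T)-\rho^d\|^2_{L^2(\Omega)}+\frac\alpha2\|v\|^2_{L^2(\omega_T)}.
\end{equation}
They obtained minimizers and optimality conditions of first and second order. Their analysis does not tell how close to $\rho^d$ the state can be brought.

For local diffusion this question has a long history. Ball et \textit{al.} \cite{BMS} showed that scalar bilinear controls cannot give exact controllability in the state space. Khapalov \cite{Kh} proved approximate controllability between nonnegative states in dimension one, with controls acting on the whole interval. Fern\'andez and Khapalov \cite{FK} considered local supports and related multiplicative controls to nonnegative additive ones. When $s=1$ and $N=1$, the number of sign changes of a solution cannot increase \cite{An}. Hence a state with finitely many sign changes never has a dense reachable set, even if $\omega=\Omega$. Accordingly, Cannarsa et \textit{al.} \cite{CFK} and Floridia et \textit{al.} \cite{FNT} treated states having the same number and order of sign changes. For controls depending only on time, Duca et \textit{al.} \cite{DPU} proved small-time approximate controllability on the $N$-dimensional torus between states with the same sign, using at least $2N+1$ inputs. With one input, Alabau-Boussouira et \textit{al.} \cite{ACU} obtained local, and large-time semi-global, exact controllability to eigensolutions. Buffe and Duca \cite{BD} extended the local result to a class of spectra covering some fractional equations. Minimal times depending on the initial state appear for a bilinear wave equation in \cite{BPP}. We refer to \cite{BWZ} for additive controls of the fractional heat equation.

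We know of no earlier global controllability result for \eqref{model}. We prove the following.
\begin{itemize}
\item Theorem \ref{single} concerns a profile $\mu$ with a unique maximum point $a$ and a unique minimum point $b$, and a bounded $\rho^0$ that is continuous at these points. If $\mu$ is irreducible (Definition \ref{defadm}) and $\rho^0(a)\rho^0(b)<0$, then $\cR_T^\mu(\rho^0)$ is dense in $L^2(\Omega)$ for every $T>0$.
\item Theorem \ref{obstruction} shows that density fails for small $T$ if $\rho^0(a)\rho^0(b)>0$. Proposition \ref{irred} shows that irreducibility cannot be dropped, that it is generic, and that it always holds if $N=1$ and $\mu''(a)\neq0$.
\item Theorem \ref{class} determines $\overline{\cR_T(\rho^0)}$ for all $\rho^0\in L^2(\Omega)\setminus\{0\}$ and $T>0$. This set is either $L^2(\Omega)$ or a translate of an explicit convex cone. The theorem also gives the minimal time of approximate controllability.
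\item Corollary \ref{coropt} identifies the limit of the optimal final states of \eqref{opt} as $\alpha\to0$, $m\to-\infty$ and $M\to\infty$. Corollary \ref{corexact} gives exact controllability to nonzero free trajectories beyond the minimal time, for $N=1$, $s>1/2$ and distributed controls.
\end{itemize}

Thus, on an interval and for any $s<1$, one scalar control with arbitrarily small support achieves what no distributed control can achieve for $s=1$.

As in \cite{DN,DPU}, we conjugate a short free evolution by a large impulse $e^{\lambda\mu}$. For the Laplacian this produces the new potential $|\nabla\mu|^2$. For $\Ds$, on an exponentially short time scale, it produces a rank one operator that reads the state at $a$ and deposits a Dirac mass at $b$. The main difficulty is that the sign of this mass is imposed by the state. We overcome it by reversing the two signs at high frequency, which turns the bilinear control into a point source of either sign.

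Section \ref{prelim} collects the known facts that we need. Section \ref{secsingle} deals with one scalar control and Section \ref{secclass} with distributed controls. The two corollaries are proved in Section \ref{secappl}.

\section{Preliminaries}\label{prelim}
Functions on $\Omega$ are real valued and are extended by zero. We write $L^q:=L^q(\Omega)$, with norm $\|\cdot\|_q$, and $\langle\cdot,\cdot\rangle$ for the scalar product of $L^2$. With $C_{N,s}$ the usual normalization constant, we set
\[
K(z):=C_{N,s}|z|^{-N-2s},\qquad \Ds w(x):=\hbox{P.V.}\int_{\R^N}(w(x)-w(y))K(x-y)\,dy,\qquad\gamma:=\frac N{2s}.
\]
Let $\V:=H_0^s(\Omega)$ be the space of functions in $H^s(\R^N)$ vanishing a.e. outside $\Omega$. Since $\Omega$ is Lipschitz, $C_c^\infty(\Omega)$ is dense in $\V$, and nonnegative test functions are dense among the nonnegative elements of $\V$. The form
\[
\mathcal F(w,z):=\frac12\int_{\R^N}\int_{\R^N}(w(x)-w(y))(z(x)-z(y))K(x-y)\,dx\,dy
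\]
defines an operator $A:\V\to\V^\star$. Its part in $L^2$, also denoted by $A$, is self-adjoint with compact resolvent. We put $S(t):=e^{-tA}$.

The semigroup $S(t)$ has a symmetric, continuous and strictly positive kernel $p(t,x,y)$ on $(0,\infty)\times\Omega\times\Omega$, the transition density of the killed stable process \cite{CS}. If $p_0(t,z)=t^{-\gamma}p_0(1,t^{-1/(2s)}z)$ denotes the kernel on $\R^N$, then
\begin{equation}\label{k1}
p(t,x,y)\le p_0(t,x-y)\le C\min\{t^{-\gamma},\ t|x-y|^{-N-2s}\},
\end{equation}
and $p_0(1,z)/K(z)\to1$ as $|z|\to\infty$ \cite{BG}. The probability of leaving $\Omega$ before time $t$ is $O(t)$, locally uniformly in the starting point. Hunt's formula and \eqref{k1} therefore give $p_0-p=O(t^2)$ uniformly on compact subsets of $\Omega\times\Omega$. Hence, as $t\downarrow0$,
\begin{align}
t^{-1}p(t,x,y)&\to K(x-y)&&\hbox{locally uniformly in }\{(x,y)\in\Omega\times\Omega:\ x\ne y\},\label{k2}\\
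t^{\gamma}p(t,x,x)&\to p_0(1,0)>0&&\hbox{for }x\in\Omega.\label{k3}
\end{align}
Also, $S(t)$ is a strongly continuous contraction semigroup on $L^1$, it maps $L^1$ boundedly into $L^\infty$ for $t>0$, and $S(t)\varphi\to\varphi$ pointwise in $\Omega$ as $t\downarrow0$ if $\varphi$ is bounded and continuous. The eigenfunctions of $A$ are bounded and continuous. The first eigenvalue is simple, with an eigenfunction $\phi_1>0$.

For $\rho^0\in L^2$ and $v\in L^\infty(\omega_T)$, the system \eqref{model} has a unique solution in $W(0,T;\V):=L^2(0,T;\V)\cap H^1(0,T;\V^\star)$ \cite[Corollary 3.4]{MKW}. It is the sum of the Dyson series obtained by iterating Duhamel's formula, so $|\rho(t)|\le e^{t\|v\|_\infty}S(t)|\rho^0|$. By Duhamel's formula and \eqref{k1}, $\rho$ is bounded and continuous on $\Omega\times[t_0,T]$ for every $t_0>0$.

For integers $k\ge0$ we set $A_k:=A+k\chi_\omega$ and $S_k(t):=e^{-tA_k}$. This corresponds to the control $v=-k$. For $f\ge0$ we have $e^{-kt}S(t)f\le S_k(t)f\le S(t)f$.

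\begin{lemma}[\bf Unique continuation]\label{ucp}
Let $f\in L^2$ and $k\ge0$. If $S_k(t)f$ vanishes on a nonempty open subset of $\Omega\times(0,\infty)$, then $f=0$. In particular, no eigenfunction of $A$ vanishes on a nonempty open subset of $\Omega$.
\end{lemma}
\begin{proof}
By the equation, for some $t>0$ both $z=S_k(t)f\in H^s(\R^N)$ and $\Ds z$ vanish on a common ball. By \cite[Theorem 1.2]{GSU}, such a function is identically zero. Finally, $S_k(t)$ is injective.
\end{proof}

We use the weak maximum principle in the following form (compare \cite[Section 3.2]{MKW}).
\begin{lemma}\label{comp}
Let $w\in W(t_0,T;\V)$, let $r\ge0$ be a Lipschitz function of $t$, and put $z:=w+r$. If $z_t+Aw\ge cz$ in $\V^\star$ for a.e. $t$, with $c$ bounded, then
$\|z^-(t)\|_2\le e^{\|c\|_\infty(t-t_0)}\|z^-(t_0)\|_2$.
\end{lemma}
\begin{proof}
We have $z^-\in\V$ and $\mathcal F(w,z^-)\le0$. Test the inequality with $z^-$ and apply Gronwall's lemma.
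\end{proof}

Let $\mathcal M\supset L^1$ be the space of finite signed measures on $\Omega$. For $\nu\in\mathcal M$ and $t>0$, the function $S(t)\nu:=\int p(t,\cdot,y)\,d\nu(y)$ is bounded and continuous. We say that $\nu_n\to\nu$ \emph{narrowly} if $\int\varphi\,d\nu_n\to\int\varphi\,d\nu$ for all bounded continuous $\varphi$ on $\Omega$. For example, $S(t)\nu\to\nu$ narrowly as $t\downarrow0$. A narrowly convergent sequence is bounded in $\mathcal M$, so dominated convergence and the strong continuity of $S$ give
\begin{equation}\label{narrow}
\nu_n\to\nu\hbox{ narrowly},\quad\tau_n\to\tau>0\qquad\Longrightarrow\qquad S(\tau_n)\nu_n\to S(\tau)\nu\ \hbox{ in }L^1.
\end{equation}

\begin{lemma}\label{analytic}
Let $\nu\in\mathcal M$ and let $I\subset(0,\infty)$ be a nonempty open interval. The closed linear span of $\{S(r)\nu:r\in I\}$ in $L^1$ contains $S(r)\nu$ for every $r>0$.
\end{lemma}
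\begin{proof}
For $\varphi\in L^\infty$, the function $r\mapsto\langle S(r)\nu,\varphi\rangle$ is analytic on $(0,\infty)$ by the spectral theorem. If it vanishes on $I$, it vanishes identically. We conclude by the Hahn--Banach theorem.
\end{proof}

\section{Controllability with one scalar control}\label{secsingle}
In this section $\omega$ plays no role beyond containing the support of $\mu$.

\begin{definition}\label{defadm}
A profile $\mu\in C_c^\infty(\Omega)$ is \emph{admissible} if it attains its maximum over $\Omega$ at exactly one point $a$ and its minimum at exactly one point $b$. In that case $\mu(a)>0>\mu(b)$. A closed subspace of $L^2$ is \emph{invariant} if it is stable under all the operators $S(t)$ and under multiplication by $\mu$. We call $\mu$ \emph{irreducible} if $\{0\}$ and $L^2$ are the only invariant subspaces.
\end{definition}

For an admissible $\mu$, let $\cB$ be the space of bounded Borel functions on $\Omega$ that are continuous at $a$ and at $b$, and set
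\[
\cO:=\{f\in\cB:\ f(a)f(b)<0\}.
\]

\begin{theorem}[\bf Approximate controllability with one input]\label{single}
Let $\mu$ be admissible and irreducible, and let $\rho^0\in\cO$. Then, for all $T>0$, $\rho^d\in L^2$ and $\varepsilon>0$, there is a piecewise constant $u:(0,T)\to\R$ such that the solution of \eqref{model} with $v=u(t)\mu(x)$ satisfies $\|\rho(\cdot,T)-\rho^d\|_2<\varepsilon$.
\end{theorem}

The proof occupies the next two subsections, where $\mu$ is a fixed admissible profile.

\subsection{Instantaneous transfers of mass}
For $\lambda\in\R$, let $E_\lambda$ be multiplication by $e^{\lambda\mu}$. A \emph{word} $W$ is a finite product of operators $E_\lambda$ and $S(t)$, $t>0$. Its \emph{duration} $|W|$ is the sum of the times $t$ that occur in it.

\begin{definition}
Let $\nu,\nu'\in\mathcal M$ and $t\ge0$. We write $\nu\go_t\nu'$ if, for every $\tau>0$, the function $S(\tau)\nu'$ belongs to the closure in $L^1$ of $\{W\nu:\ |W|=t+\tau\}$.
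\end{definition}

\begin{lemma}\label{rel}
The following assertions hold.
\begin{enumerate}[(a)]
\item $\nu\go_{|W|}W\nu$ for every word $W$.
\item If $\nu\go_t\nu'$ and $\nu'\go_{t'}\nu''$, then $\nu\go_{t+t'}\nu''$.
\item If $\nu\go_{t_n}\nu_n$, $t_n\to t$ and $\nu_n\to\nu'$ narrowly, then $\nu\go_t\nu'$.
\item If $\rho^0\in L^2$, $\rho^0\go_t\nu$ and $T>t$, then $S(T-t)\nu$ is a limit in $L^2$ of states reached from $\rho^0$ at time $T$ with piecewise constant $u$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) is clear. Part (c) follows from \eqref{narrow} with $\tau_n=\tau+t-t_n$.

For (b), it suffices to show that if $|W|>0$, then $W\nu'$ lies in the closure of $\{\widetilde W\nu:|\widetilde W|=t+|W|\}$. Write $W=W'S(r)E_\lambda$ with $r>0$. Words are bounded on $L^1$, so $W'S(r-\eta)E_\lambda S(\eta)\nu'$ lies in this closure for $0<\eta<r$. By \eqref{narrow}, it tends to $W\nu'$ as $\eta\downarrow0$.

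For (d), the control $u=\lambda/\eta$ on an interval of length $\eta$ has the propagator $e^{-\eta A+\lambda\mu}$. Its Dyson series shows that it is uniformly bounded on $L^1$ and converges strongly to $E_\lambda$ as $\eta\downarrow0$. In a word of positive duration, we replace each $E_\lambda$ in this way and shorten one factor $S(r)$ to keep the total time unchanged. The word is thus a strong limit of propagators with piecewise constant controls. With $\tau=(T-t)/2$, it follows that $S(\tau)\nu$ is an $L^1$ limit of states reached at time $t+\tau$. We finish with $u=0$, using that $S(\tau):L^1\to L^2$ is bounded.
\end{proof}

The next lemma is where nonlocality enters.

\begin{lemma}[\bf Transfer]\label{transfer}
Let $c>0$. There are times $t_\lambda>0$, exponentially small as $\lambda\to+\infty$, such that the word $W_\lambda:=E_{-\lambda}S(t_\lambda)E_\lambda$ and its kernel $k_\lambda$ satisfy
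\begin{gather}
W_\lambda f\to f+cf(a)\delta_b\quad\hbox{narrowly, for every }f\in\cB,\label{t1}\\
\sup_x\int_\Omega k_\lambda(x,y)\,dy+\sup_y\int_\Omega k_\lambda(x,y)\,dx\le C\lambda^N.\label{t2}
\end{gather}
Moreover, for every $f\in\cB$ and $c>0$,
\begin{equation}\label{t3}
f\go_0f+cf(a)\delta_b\qquad\hbox{and}\qquad f\go_0f+cf(b)\delta_a.
\end{equation}
\end{lemma}
\begin{proof}
Let $L:=\mu(a)-\mu(b)$. For $\lambda\ge1$, consider the probability densities on $\Omega$
\[
\nu^a_\lambda:=\frac{e^{\lambda(\mu-\mu(a))}}{Z^a_\lambda},\qquad \nu^b_\lambda:=\frac{e^{\lambda(\mu(b)-\mu)}}{Z^b_\lambda}.
\]
Since $\mu$ is Lipschitz, the normalizing constants satisfy $Z_\lambda^a,Z_\lambda^b\ge C^{-1}\lambda^{-N}$. Thus both densities are bounded by $C\lambda^N$, and their masses concentrate at $a$ and at $b$, respectively. We choose
\[
t_\lambda:=\frac{c\,e^{-\lambda L}}{K(b-a)Z_\lambda^aZ_\lambda^b}\le C\lambda^{2N}e^{-\lambda L}.
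\]
Then
\begin{equation}\label{kern}
k_\lambda(x,y)=e^{\lambda(\mu(y)-\mu(x))}p(t_\lambda,x,y)=c\,\frac{p(t_\lambda,x,y)}{t_\lambda K(b-a)}\,\nu_\lambda^b(x)\nu_\lambda^a(y).
\end{equation}
Let $B_a,B_b\subset\Omega$ be disjoint closed balls centered at $a$ and $b$, and put $\Pi:=B_b\times B_a$. There is $\eta>0$ such that $\mu(y)-\mu(x)\le L-\eta$ for $(x,y)\notin\Pi$. We distinguish three regions.

If $|x-y|\le\lambda^{-2}$, then $k_\lambda(x,y)=(1+O(\lambda^{-1}))p(t_\lambda,x,y)$. If $|x-y|>\lambda^{-2}$, then $p(t_\lambda,x,y)\le C\lambda^{4N+4}e^{-\lambda L}$ by \eqref{k1}. If in addition $(x,y)\notin\Pi$, this gives $k_\lambda(x,y)\le C\lambda^{4N+4}e^{-\lambda\eta}$. On $\Pi$ we use \eqref{k2} in the last expression of \eqref{kern}. Altogether, with errors that are uniform on $\Omega\times\Omega$,
\[
k_\lambda(x,y)=(1+o(1))\,p(t_\lambda,x,y)+o(1)+c\,\chi_\Pi(x,y)\Big(\frac{K(x-y)}{K(b-a)}+o(1)\Big)\nu_\lambda^b(x)\nu_\lambda^a(y).
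\]
This yields \eqref{t2}. It also yields \eqref{t1}, because $S(t_\lambda)f\to f$ in $L^1$ and $f$ is continuous at $a$. The first relation in \eqref{t3} now follows from Lemma \ref{rel}(a),(c). For the second one, replace $\mu$ by $-\mu$, which does not change the set of words.
\end{proof}

We need to perform the two transfers in \eqref{t3} simultaneously. Composing them does not work, since the first one overwrites the value that the second one has to read. We save this value beforehand in a spike of negligible mass.

\begin{lemma}[\bf Exchange]\label{exchange}
For all $f\in\cB$ and $c_1,c_2>0$,
\[
f\go_0f+c_1f(b)\delta_a+c_2f(a)\delta_b.
\]
\end{lemma}
\begin{proof}
We proceed in two steps, using Lemma \ref{rel}(a)--(c) throughout.

\textbf{Step 1.} We show that
\begin{equation}\label{self}
f\go_0f+cf(a)\delta_a\qquad\hbox{for all }f\in\cB,\ c>0.
\end{equation}
For $\eta>0$, put $\varepsilon:=p(\eta,b,b)^{-1/2}$ and $f_\eta:=S(\eta)f+\varepsilon f(a)p(\eta,\cdot,b)\in\cB$. By \eqref{t3},
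\[
f\go_0f+\varepsilon f(a)\delta_b\go_\eta f_\eta\go_0f_\eta+c\,\varepsilon f_\eta(b)\delta_a.
\]
As $\eta\downarrow0$, we have $\varepsilon\to0$ by \eqref{k3}. Hence $f_\eta\to f$ in $L^1$ and $\varepsilon f_\eta(b)=\varepsilon(S(\eta)f)(b)+f(a)\to f(a)$. This proves \eqref{self}.

\textbf{Step 2.} Take $W_\lambda$ from Lemma \ref{transfer} with $c=c_2$. Put
\[
\varepsilon:=k_\lambda(a,a)^{-1/2}=p(t_\lambda,a,a)^{-1/2},\qquad g_\lambda:=W_\lambda f+\varepsilon f(b)k_\lambda(\cdot,a)\in\cB.
\]
By \eqref{t3} and \eqref{self},
\[
f\go_0f+\varepsilon f(b)\delta_a\go_{t_\lambda}g_\lambda\go_0g_\lambda+c_1\varepsilon g_\lambda(a)\delta_a.
\]
By \eqref{k3}, $\varepsilon$ is exponentially small as $\lambda\to\infty$, so $\varepsilon\lambda^N\to0$. It follows from \eqref{t1} and \eqref{t2} that $g_\lambda\to f+c_2f(a)\delta_b$ narrowly, and that
\[
\varepsilon g_\lambda(a)=\varepsilon(W_\lambda f)(a)+f(b)\to f(b).
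\]
Letting $\lambda\to\infty$ gives the result.
\end{proof}

\subsection{Point sources of either sign}
We fix $\rho^0\in\cO$. For $t\ge0$, let $X_t$ be the closure in $L^1$ of
\[
\{f\in\cO:\ \rho^0\go_tf\}.
\]
Then $\rho^0\in X_0$, and $\rho^0\go_tf$ for every $f\in X_t$. Since $E_\lambda\cO=\cO$, we also have $E_\lambda X_t\subset X_t$.

\begin{lemma}\label{dither}
For all $t\ge0$ and $\tau>0$, we have $S(\tau)X_t+\R\,S(1)\delta_a\subset X_{t+\tau}$.
\end{lemma}
\begin{proof}
Let $f\in\cO$ with $\rho^0\go_tf$, and let $h\in C([0,\tau])$. We treat the case $f(a)>0>f(b)$. In the other case, the construction below is applied to $-f$ and $-h$, and the result is multiplied by $-1$.

Given $n\ge1$ and $\varepsilon>0$, set $\ell:=\tau/n$, $f_0:=f$ and, for $0\le j<n$,
\[
f_{j+1}:=S(\ell)\big(f_j+\beta_j^a\delta_a+\beta_j^b\delta_b\big),\qquad \beta_j^a:=\ell h(\tau-j\ell)-(-1)^j\varepsilon,\qquad\beta_j^b:=(-1)^j\varepsilon.
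\]
Thus
\begin{equation}\label{fj}
f_j=S(j\ell)f+\ell\sum_{i=1}^jh(\tau-j\ell+i\ell)S(i\ell)\delta_a+(-1)^j\varepsilon d_j,\qquad
d_j:=\sum_{i=1}^j(-1)^{i-1}S(i\ell)(\delta_a-\delta_b).
\end{equation}

\textbf{Step 1.} We show that there are $c_0>0$ and a sequence $e_n\to0$, independent of $f$, $h$ and $\varepsilon$, such that for $1\le j\le n$,
\begin{equation}\label{signs}
\min\{(-1)^jf_j(a),\,-(-1)^jf_j(b)\}\ge\ell^{-\gamma}\big[\varepsilon(c_0-e_n)-e_n\|h\|_\infty\big]-\|f\|_\infty.
\end{equation}
The first term in \eqref{fj} is bounded by $\|f\|_\infty$. By \eqref{k1}, the second is bounded by $C\|h\|_\infty\ell^{-\gamma}\frac\tau n\sum_{i=1}^ni^{-\gamma}$, and $\frac1n\sum_{i=1}^ni^{-\gamma}\to0$.

It remains to estimate $d_j(a)$ and $d_j(b)$. For $x\in\{a,b\}$, the function $p(r,x,x)=\|S(r/2)\delta_x\|_2^2$ is nonincreasing in $r$. Therefore, by \eqref{k3},
\[
\sum_{i=1}^j(-1)^{i-1}p(i\ell,x,x)\ge p(\ell,x,x)-p(2\ell,x,x)=(c_0+o(1))\ell^{-\gamma},\qquad c_0:=(1-2^{-\gamma})p_0(1,0).
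\]
Next, $4p(r,a,b)=q_+(r)-q_-(r)$, where $q_\pm(r):=\|S(r/2)(\delta_a\pm\delta_b)\|_2^2$ are nonincreasing and at most $Cr^{-\gamma}$. Moreover, $p(r,a,b)$ is bounded by \eqref{k1}. Splitting the sum after an arbitrary index $J\ge1$, we obtain
\[
\ell^\gamma\Big|\sum_{i=1}^j(-1)^{i-1}p(i\ell,a,b)\Big|\le C(J\ell^\gamma+J^{-\gamma}).
\]
Letting $n\to\infty$ and then $J\to\infty$, we see that the left-hand side tends to $0$ uniformly in $j$. Hence $d_j(a)$ and $-d_j(b)$ are at least $(c_0+o(1))\ell^{-\gamma}$, which proves \eqref{signs}.

\textbf{Step 2.} Suppose that the right-hand side of \eqref{signs} is positive and that $\varepsilon>\ell\|h\|_\infty$. Then $(-1)^jf_j(a)>0>(-1)^jf_j(b)$ for $0\le j\le n$. Consequently, $\beta_j^a$ has the sign of $f_j(b)$ and $\beta_j^b$ has the sign of $f_j(a)$. Lemma \ref{exchange} gives $f_j\go_\ell f_{j+1}$, and so $f_n\in X_{t+\tau}$.

We also note that $0\le\sum_{i=1}^n(-1)^{i-1}z^i\le z$ for $0\le z\le1$. The spectral theorem then yields
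\begin{equation}\label{dn}
\|S(r)d_n\|_2\le\|S(r+\ell)(\delta_a-\delta_b)\|_2\le C(r+\ell)^{-\gamma/2},\qquad r\ge0.
\end{equation}

\textbf{Step 3.} We first take $h=0$ and $\varepsilon=\ell^{3\gamma/4}$. Step 2 applies for large $n$, and $\|f_n-S(\tau)f\|_2\le C\ell^{\gamma/4}$ by \eqref{dn}. Hence $S(\tau)f\in X_{t+\tau}$. By density,
\begin{equation}\label{hold}
S(\tau)X_t\subset X_{t+\tau}\qquad\hbox{for all }t\ge0,\ \tau>0.
\end{equation}
We now fix arbitrary $h$ and $\varepsilon$. For large $n$, Step 2 and \eqref{hold} give $S(\tau)f_n\in X_{t+2\tau}$. By \eqref{dn}, $\|\varepsilon S(\tau)d_n\|_2\le C\varepsilon\tau^{-\gamma/2}$. Letting $n\to\infty$ and then $\varepsilon\to0$, we find
\[
S(2\tau)f+\int_0^\tau h(r)S(\tau+r)\delta_a\,dr\in X_{t+2\tau}.
\]
These integrals form a linear space whose closure contains $S(r)\delta_a$ for $\tau<r<2\tau$. By Lemma \ref{analytic}, this closure contains $\R\,S(1)\delta_a$. Since $\tau$ is arbitrary and the functions $f$ considered are dense in $X_t$, the lemma follows.
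\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{single}]
Consider the closed subset of $L^1$
\[
\cN:=\{g\in L^1:\ S(\tau)X_t+\R g\subset X_{t+\tau}\ \hbox{ for all }t\ge0,\ \tau>0\}.
\]
It contains $\R\,S(1)\delta_a$ by Lemma \ref{dither}. Let $f\in X_t$, $g_1,\dots,g_k\in\cN$ and $\tau>\tau_1>\dots>\tau_k>0$. Adding $g_j$ at time $t+\tau-\tau_j$ for each $j$, we get
\[
S(\tau)f+\sum_{j=1}^kS(\tau_j)g_j\in X_{t+\tau}.
\]
Letting all $\tau_j\to0$ shows that $\cN$ is a linear space. Taking for the $g_j$ multiples of one $g\in\cN$ and using Lemma \ref{analytic} shows that $S(r)\cN\subset\cN$ for all $r>0$.

Next, for $g\in\cN$, $\lambda\in\R$ and $0<\eta<\tau$,
\[
E_\lambda\big[S(\eta)E_{-\lambda}S(\tau-\eta)f+g\big]\in X_{t+\tau}.
\]
Letting $\eta\to0$ gives $S(\tau)f+E_\lambda g\in X_{t+\tau}$. Thus $E_\lambda\cN\subset\cN$, and differentiation at $\lambda=0$ gives $\mu\cN\subset\cN$.

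Hence $\cN\cap L^2$ is a nonzero invariant subspace. Since $\mu$ is irreducible, $L^2\subset\cN$. As $\rho^0\in X_0$, we deduce that $L^2\subset X_{T/2}$. By Lemma \ref{rel}(d), every element of $S(T/2)L^2$ can be approximated at time $T$. This space is dense in $L^2$, so the theorem is proved.
\end{proof}

\subsection{Sharpness of the assumptions}
We begin with the sign condition.

\begin{theorem}[\bf Obstruction in small time]\label{obstruction}
Let $\mu$ be admissible and let $\rho^0\in\cB$ satisfy $\rho^0(a)\rho^0(b)>0$. There are $T_0>0$ and a neighborhood of $\{a,b\}$ on which every element of $\cR_T^\mu(\rho^0)$, $0<T\le T_0$, has the sign of $\rho^0(a)$. In particular, these sets are not dense in $L^2$.
\end{theorem}
\begin{proof}
We may assume that $\rho^0(a)>0$. Choose $\theta_0,R>0$ and $f\in C^\infty(\R^N)$ such that $f+R\in C_c^\infty(\Omega)$, $f\le\rho^0$ in $\Omega$, and $f=2\theta_0$ on open balls $B_a,B_b$ centered at $a$ and $b$.

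\textbf{Step 1.} We claim that there are $C_0>0$ and a locally bounded Borel function $\kappa\ge0$ such that
\begin{equation}\label{barrier}
\Ds\big(e^{\lambda\mu}(f-\theta)\big)\le e^{\lambda\mu}\big(C_0+\kappa(\lambda)(f-\theta)\big)\quad\hbox{in }\Omega,\qquad\lambda\in\R,\ 0\le\theta\le\theta_0.
\end{equation}
Let $\lambda>0$ be large and put $g:=e^{\lambda(\mu-\mu(a))}(f-\theta)$. Choose $\eta>0$ with $\mu\le\mu(a)-2\eta$ outside $B_a$. Choose a ball $B'\subset B_a$ centered at $a$ on which $\mu\ge\mu(a)-\eta$, and $\xi\in C_c^\infty(B')$ with $0\le\xi\le1$ and $\xi=1$ near $a$.

Uniformly in $\theta$, the norm of $g$ in $C_b^2(\R^N)$ is $O(\lambda^2)$, and that of $(1-\xi)g$ is exponentially small. Also, $\xi g\ge0$ and $\int\xi g\ge C^{-1}\lambda^{-N}$. The operator $\Ds$ is bounded from $C_b^2(\R^N)$ to $L^\infty(\R^N)$, and $\Ds(\xi g)=-K*(\xi g)$ outside $B'$. Hence there are $C_1,c_1>0$ such that, for large $\lambda$,
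\[
\Ds g\le C_1\lambda^2\ \hbox{ in }B',\qquad \Ds g\le-c_1\lambda^{-N}\ \hbox{ in }\Omega\setminus B'.
\]
Put $\kappa(\lambda):=C_1\lambda^2e^{\lambda\eta}/\theta_0$. Then $\kappa(\lambda)g\ge C_1\lambda^2$ in $B'$, $\kappa(\lambda)g\ge0$ in $B_a$, and $\kappa(\lambda)g\ge-C\lambda^2e^{-\lambda\eta}$ outside $B_a$. Thus $\Ds g\le\kappa(\lambda)g$ in $\Omega$ for large $\lambda$.

Large negative $\lambda$ are treated in the same way, with $b$ in place of $a$. On the remaining bounded interval we take $\kappa=0$ and $C_0$ large enough. This proves \eqref{barrier}.

\textbf{Step 2.} Let $T\le T_0:=\theta_0/C_0$, $u\in L^\infty(0,T)$ and $U(t):=\int_0^tu$. Define
\[
\psi(x,t):=\exp\Big(U(t)\mu(x)-\int_0^t\kappa(U(r))\,dr\Big)\,(f(x)-C_0t).
\]
By \eqref{barrier}, $\psi_t+\Ds\psi\le u\mu\psi$ in $\Omega\times(0,T)$. Outside a compact subset of $\Omega$, $\psi$ is a negative function of $t$ alone, and $\psi(\cdot,0)\le\rho^0$. Lemma \ref{comp}, applied to $z=\rho-\psi$, gives $\rho\ge\psi$. In particular, $\rho(\cdot,T)>0$ on $B_a\cup B_b$.
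\end{proof}

We turn to irreducibility. For a nonempty open set $G$ with $\overline G\subset\Omega$, let $\mathcal D_G$ be the Fr\'echet space of smooth functions supported in $\overline G$. Let $\mathcal D_G^\pm$ be the open subset of those that take both signs.

\begin{proposition}\label{irred}
The following assertions hold.
\begin{enumerate}[(a)]
\item If $\mu$ is admissible but not irreducible, there is $\rho^0\in\cO$ such that $\cR_T^\mu(\rho^0)$ is dense for no $T>0$.
\item The admissible irreducible profiles form a residual, hence dense, subset of $\mathcal D_G^\pm$.
\item If $N=1$, every admissible profile with $\mu''(a)\ne0$ is irreducible.
\end{enumerate}
\end{proposition}
\begin{proof}
If $\cH$ is invariant, so is $\cH^\perp$. Both are stable under the spectral projections of $A$ and under multiplication by continuous functions of $\mu$. Since the first eigenvalue is simple, one of them contains $\phi_1$. Thus $\mu$ is irreducible if and only if every invariant subspace $\cH$ containing $\phi_1$ equals $L^2$.

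(a) Let $\cH\ne L^2$ be invariant and contain $\phi_1$. The probability densities $E_\lambda\phi_1/\|E_\lambda\phi_1\|_1\in\cH$ converge narrowly to $\delta_a$ as $\lambda\to+\infty$ and to $\delta_b$ as $\lambda\to-\infty$. Their images under $S(t)$ converge boundedly and pointwise, hence in $L^2$. Therefore $\rho^0:=S(t)(\delta_a-\delta_b)\in\cH$. By \eqref{k1} and \eqref{k3}, $\rho^0\in\cO$ for small $t$. The Dyson series shows that $\cR_T^\mu(\rho^0)\subset\cH$.

(b) The profiles whose sets of maximum points and of minimum points both have diameter less than $1/n$ form an open subset of $\mathcal D_G^\pm$. This subset is dense: add a small bump peaked at one maximum point and subtract a small bump peaked at one minimum point. Hence admissibility is a residual property.

Let $w_1,\dots,w_d$ be an orthonormal basis of an eigenspace of $A$, and set
\[
Q(\mu):=\det\Big(\int_\Omega\mu^j\phi_1w_i\,dx\Big)_{1\le i,j\le d}.
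\]
If $Q(\mu)\neq0$, the projections of $\mu\phi_1,\dots,\mu^d\phi_1$ span this eigenspace, which is then contained in every invariant $\cH\ni\phi_1$. There are countably many eigenspaces, and $Q$ is a continuous polynomial on $\mathcal D_G$. It therefore suffices to show that $Q\not\equiv0$, since $\{Q\ne0\}$ is then open and dense.

By Lemma \ref{ucp}, the $w_i$ are linearly independent on $G$. So there are points $x_1,\dots,x_d\in G$ with $\det(w_i(x_l))\ne0$. For small disjoint balls $B_l\subset G$ centered at $x_l$, we have $\det(\int_{B_l}\phi_1w_i)\ne0$. The matrix $(l^j)_{1\le l,j\le d}$ is invertible, so $Q(\sum_ll\chi_{B_l})\ne0$. Approximating this step function boundedly and a.e. by elements of $\mathcal D_G$, we get $Q\not\equiv0$.

(c) Let $\cH\ni\phi_1$ be invariant and suppose that $\cH^\perp\ne\{0\}$. Then $\cH^\perp$ contains an eigenfunction $w$. For $\psi_1,\psi_2\in C_c(\R\setminus\{0\})$ and $t>0$, we have $\langle\psi_1(\mu)w,\phi_1\rangle=0$ and $\langle\psi_1(\mu)w,S(t)(\psi_2(\mu)\phi_1)\rangle=0$. If $\psi_1$ and $\psi_2$ have disjoint supports, we divide by $t$ and use \eqref{k2} to obtain
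\begin{equation}\label{orth}
\int_\Omega\int_\Omega\psi_1(\mu(x))w(x)K(x-y)\psi_2(\mu(y))\phi_1(y)\,dx\,dy=0.
\end{equation}

Since $\mu''(a)\neq0$, there is an interval $I=(c_*,\mu(a))$, $c_*>0$, such that each level set $\{\mu=c\}$, $c\in I$, consists of two points $x_-(c)<a<x_+(c)$. They depend smoothly on $c$, and $m_\pm:=|x_\pm'|>0$. Fix $c\in I$ and put
\[
w_\pm:=w(x_\pm(c))m_\pm(c),\qquad\Xi(y):=\sum_\pm w_\pm K(x_\pm(c)-y).
\]
In \eqref{orth}, let $\psi_1$ concentrate at $c$. Then let $\psi_2\ge0$ concentrate at $\mu(a)$, at $\mu(b)$, or at $c'\in I\setminus\{c\}$. After normalization we get
\[
\Xi(a)=\Xi(b)=0,\qquad\sum_\pm\Xi(x_\pm(c'))\,\phi_1(x_\pm(c'))\,m_\pm(c')=0.
\]
We multiply the last identity by $|c'-c|^{1+2s}$ and let $c'\to c$. We also let $\psi_1$ concentrate at $c$ in $\langle\psi_1(\mu)w,\phi_1\rangle=0$. This gives
\[
\sum_\pm w_\pm\phi_1(x_\pm(c))\,m_\pm(c)^{-2s}=0,\qquad\sum_\pm w_\pm\phi_1(x_\pm(c))=0.
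\]
Hence $m_+(c)=m_-(c)$ whenever $w_+\neq0$. By Lemma \ref{ucp}, such levels $c$ are dense in $I$. Thus $m_+=m_-$ on $I$, and so $x_+-a=a-x_-$. At a level where $w_+\ne0$, the identity $\Xi(a)=0$ now gives $w_-=-w_+$. Then $\Xi(b)=0$ gives $|x_+-b|=|x_--b|$, that is, $b=a$. This is a contradiction.
\end{proof}

\begin{remark}
For admissible irreducible $\mu$ and $\rho^0\in\cB$ with $\rho^0(a)\rho^0(b)\neq0$, Theorems \ref{single} and \ref{obstruction} show that approximate controllability in every time is equivalent to $\rho^0(a)\rho^0(b)<0$. We do not treat the case $\rho^0(a)\rho^0(b)=0$, nor large times when the two signs agree. We do not estimate the size of the controls.
\end{remark}

\section{The reachable set for distributed controls}\label{secclass}
We return to arbitrary $v\in L^\infty(\omega_T)$. Let $D:=\Omega\setminus\overline\omega$, and let $A_\infty$ be the self-adjoint operator on $L^2(D)$ associated with $\mathcal F$ on $H_0^s(D)$. We set
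\[
S_\infty(t)f:=e^{-tA_\infty}(f\chi_D),
\]
with $S_\infty=0$ if $D=\emptyset$. This is the evolution in which $\omega$ absorbs everything that enters it. The \emph{flux} into $\omega$ generated by $f\in L^2$ is
\[
F_f(x,t):=\int_DK(x-y)\,(S_\infty(t)f)(y)\,dy,\qquad x\in\omega,\ t>0.
\]
For a convex cone $\cC\subset L^2$, we write $\cC^*:=\{g:\langle g,f\rangle\ge0\hbox{ for all }f\in\cC\}$. We introduce the closed convex cone
\[
\cP_T:=\{f\in L^2:\ f\ge0\hbox{ a.e. in }\omega\ \hbox{ and }\ F_f\ge0\hbox{ in }\omega_T\}.
\]
It contains all nonnegative functions, so the elements of $\cP_T^*$ are nonnegative. By the bipolar theorem, $\cP_T^*$ is the closed convex cone generated by the nonnegative elements of $L^2(\omega)$ and by the functions $S_\infty(t)K(x-\cdot)$, $(x,t)\in\omega_T$.

\begin{theorem}[\bf Closure of the reachable set]\label{class}
Let $T>0$ and $\rho^0\in L^2\setminus\{0\}$. Then
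\[
\overline{\cR_T(\rho^0)}=
\begin{cases}
S_\infty(T)\rho^0+\cP_T^*&\hbox{if }\rho^0\in\cP_T,\\
S_\infty(T)\rho^0-\cP_T^*&\hbox{if }\rho^0\in-\cP_T,\\
L^2(\Omega)&\hbox{otherwise}.
\end{cases}
\]
Consequently, $\cR_T(\rho^0)$ is dense in $L^2$ if and only if $T>T_*(\rho^0)$, where
\[
T_*(\rho^0):=\sup\{\tau>0:\ \rho^0\in\cP_\tau\cup(-\cP_\tau)\}\in[0,\infty],\qquad\sup\emptyset:=0.
\]
\end{theorem}

In particular, $T_*(\rho^0)=0$ whenever $\rho^0$ takes both signs in $\omega$. If $\omega=\Omega$, the conservation of a global sign is the only obstruction to approximate controllability from $\rho^0\neq0$.

\subsection{The flux and the maximum principle}

\begin{lemma}\label{flux}
Let $f\in L^2$, $t>0$ and $z:=S_\infty(t)f$. Then $F_f(\cdot,t)\chi_\omega\in L^1_{\rm loc}(\Omega)$ and, as $k\to\infty$,
\[
S_k(t)f\to z\ \hbox{ in }L^2,\qquad k\chi_\omega S_k(t)f\to A_\infty z-Az=F_f(\cdot,t)\chi_\omega\ \hbox{ in }\mathcal D'(\Omega).
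\]
\end{lemma}
\begin{proof}
The forms of the $A_k$ increase to the restriction of $\mathcal F$ to $\{w\in\V:w=0\hbox{ a.e. in }\omega\}$. This space is $H_0^s(D)$, since $|\partial\omega|=0$. By the monotone convergence theorem for forms \cite{Si}, $(1+A_k)^{-1}\to(1+A_\infty)^{-1}\chi_D$ strongly. Hence $g(A_k)\to g(A_\infty)\chi_D$ strongly for every continuous $g$ on $[0,\infty)$ that vanishes at infinity. In particular, $S_k(t)f\to z$ and $A_kS_k(t)f\to A_\infty z$. Therefore
\[
k\chi_\omega S_k(t)f=(A_k-A)S_k(t)f\to\Phi:=A_\infty z-Az\quad\hbox{in }\mathcal D'(\Omega).
\]
By linearity we may assume that $f\ge0$. Then $z\ge0$ and $\Phi$ is a nonnegative Radon measure on $\Omega$. It vanishes on $D$ and has density $F_f(\cdot,t)$ on $\omega$. Hence $F_f(\cdot,t)\chi_\omega\in L^1_{\rm loc}(\Omega)$, and it remains to prove that $\Phi(\Omega\cap\partial\omega)=0$.

Let $d:=\operatorname{dist}(\cdot,\partial\omega)$. Since $\omega$ is Lipschitz,
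\[
\int_{\omega\cap B(y,2d(y))}K(x-y)\,dx\ge C^{-1}d(y)^{-2s}
\]
for $y\in D$ with $d(y)$ small. Multiplying by $z(y)$ and using Fubini's theorem, we deduce that $zd^{-2s}\in L^1_{\rm loc}(\Omega)$.

Take smooth functions $0\le\xi_\varepsilon\le1$, equal to $1$ on $\partial\omega$ and supported in $\{d<\varepsilon\}$, with $|\nabla^j\xi_\varepsilon|\le C\varepsilon^{-j}$ for $j=1,2$. Let $0\le\varphi\in C_c^\infty(\Omega)$. The function $\Ds(\varphi\xi_\varepsilon)$ is $O(\varepsilon^{-2s})$ everywhere and $O(d^{-2s})$ on $\{d\ge2\varepsilon\}$. It is therefore bounded by $Cd^{-2s}$ in $D$, uniformly in $\varepsilon$. It is also uniformly bounded away from the support of $\varphi$, and it tends to $0$ pointwise in $D$. Dominated convergence gives
\[
\int_{\Omega\cap\partial\omega}\varphi\,d\Phi\le\langle A_\infty z,\varphi\xi_\varepsilon\rangle-\int_Dz\,\Ds(\varphi\xi_\varepsilon)\,dy\longrightarrow0\qquad(\varepsilon\to0).\qedhere
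\]
\end{proof}

\begin{lemma}\label{pos}
For $f\in L^2$, the following assertions are equivalent.
\begin{enumerate}[(a)]
\item $f\in\cP_T$.
\item For every $v\in L^\infty(\omega_T)$, the solution of \eqref{model} with $\rho^0=f$ is nonnegative in $\omega_T$.
\item $S_k(t)f\ge0$ in $\omega_T$ for every $k\ge0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Clearly (b) implies (c). If (c) holds, letting $t\to0$ gives $f\ge0$ in $\omega$, and Lemma \ref{flux} gives $F_f\ge0$ in $\omega_T$. So (c) implies (a).

Assume (a), and put $\zeta(t):=S_\infty(t)f$ and $w:=\rho-\zeta$. The function $\zeta$ belongs to $C^1((0,\infty);\V)$ and vanishes in $\omega$. Hence
\[
w_t+Aw-v\chi_\omega w=A_\infty\zeta-A\zeta.
\]
By Lemma \ref{flux} and density, the right-hand side is a nonnegative element of $\V^\star$ for $0<t<T$. Moreover, $w(t_0)\to f\chi_\omega\ge0$ in $L^2$ as $t_0\to0$. Applying Lemma \ref{comp} on $(t_0,T)$ and letting $t_0\to0$, we get $w\ge0$. Since $\rho=w$ in $\omega_T$, (b) follows.
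\end{proof}

\subsection{Description of the reachable states}
The proof uses the link between multiplicative and nonnegative additive controls, which appears in \cite{FK} for the heat equation. For $h\in L^2(\omega_T)$, set
\[
w_{k,h}(t):=\int_0^tS_k(t-r)h(r)\,dr,\qquad\rho_k(t):=S_k(t)\rho^0.
\]
If $0\le h\in C_c(\omega_T)$ and $\rho_k>0$ on the support of $h$, then $\rho_k+w_{k,h}$ is bounded away from zero on this support. Hence
\begin{equation}\label{addmult}
\rho_k+w_{k,h}\ \hbox{ solves \eqref{model} with }\ v=-k+\frac h{\rho_k+w_{k,h}}\in L^\infty(\omega_T),
\end{equation}
where the quotient is $0$ outside the support of $h$.

\begin{proof}[\bf Proof of Theorem \ref{class}]
We proceed in three steps.

\textbf{Step 1.} Let $\cC_k$ be the closure in $L^2$ of the convex cone $\{w_{k,h}(T):0\le h\in L^2(\omega_T)\}$. The closure is the same if we require $h\in C_c(\omega_T)$. If $j\le k$ and $h\ge0$, then $w_{j,h}=w_{k,h'}$ with $h'=h+(k-j)\chi_\omega w_{j,h}\ge0$. Hence the cones $\cC_k$ increase with $k$. Since $S_k(t)$ is self-adjoint,
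\[
\cC_k^*=\{f\in L^2:\ S_k(t)f\ge0\hbox{ in }\omega_T\}.
\]
By Lemma \ref{pos} and the bipolar theorem,
\begin{equation}\label{cones}
\bigcap_k\cC_k^*=\cP_T,\qquad\overline{\bigcup_k\cC_k}=\cP_T^*.
\end{equation}

\textbf{Step 2.} Assume that $\rho^0\in\cP_T$. Let $\rho$ be the solution associated with a control $v$, and let $k\ge\|v\|_\infty$. Then $\rho=\rho_k+w_{k,h}$ with $h=(v+k)\chi_\omega\rho$, and $h\ge0$ by Lemma \ref{pos}. Thus $\rho(T)-\rho_k(T)\in\cP_T^*$. Letting $k\to\infty$ gives $\rho(T)\in S_\infty(T)\rho^0+\cP_T^*$.

For the converse inclusion, we use
\[
\rho_k(t)=\rho_{k+1}(t)+\int_0^tS_k(t-r)\big(\chi_\omega\rho_{k+1}(r)\big)\,dr.
\]
The function $\rho_{k+1}$ is nonnegative in $\omega_T$. By Lemma \ref{ucp}, it does not vanish identically in any $\omega\times(0,t)$. Since $S_k(t)\ge e^{-kt}S(t)$ and $p>0$, it follows that $\rho_k>0$ everywhere in $\omega_T$. By \eqref{addmult},
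\[
\rho_k(T)+\cC_j\subset\rho_k(T)+\cC_k\subset\overline{\cR_T(\rho^0)}\qquad\hbox{for }j\le k.
\]
Letting $k\to\infty$ and then using \eqref{cones}, we obtain $S_\infty(T)\rho^0+\cP_T^*\subset\overline{\cR_T(\rho^0)}$. This settles the first case. The second follows by changing $\rho^0$ into $-\rho^0$.

\textbf{Step 3.} Assume that $\rho^0\notin\cP_T\cup(-\cP_T)$. The cones $\cC_k^*$ decrease, so by \eqref{cones} there is $k$ such that $\rho_k$ takes both signs in $\omega_T$. We first produce a state that takes both signs in $\omega$ at one and the same time.

By continuity, and after changing $\rho^0$ into $-\rho^0$ if necessary, there are an open cylinder $B\times I\subset\omega_T$ and a point $(x_1,t_1)\in\omega_T$ such that
\[
\rho_k>0\ \hbox{ on }B\times I,\qquad t_1>\sup I,\qquad\rho_k(x_1,t_1)<0.
\]
The functions $w_{k,h}(t_1)$, with $0\le h\in C_c(B\times I)$, span a dense subspace of $L^2$. Indeed, if $\varphi$ is orthogonal to all of them, then $S_k(t_1-r)\varphi=0$ in $B$ for $r\in I$, and $\varphi=0$ by Lemma \ref{ucp}. We can therefore choose $h$ such that $w_{k,h}(t_1)$ is not a multiple of $\rho_k(t_1)$ on $\omega$.

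The function $w_{k,h}(t_1)$ is continuous and strictly positive. The quotient $-\rho_k(t_1)/w_{k,h}(t_1)$ is thus nonconstant on $\omega$ and positive at $x_1$. Choose $\theta>0$ strictly between its infimum and its supremum over $\omega$. Then
\[
\sigma:=\rho_k(t_1)+w_{k,\theta h}(t_1)
\]
is bounded and continuous, and takes both signs in $\omega$. By \eqref{addmult}, $\sigma\in\cR_{t_1}(\rho^0)$.

Let $B_\pm$ be open balls with $\overline{B_\pm}\subset\omega$ and $\pm\sigma>0$ on $\overline{B_\pm}$, and put $G:=B_+\cup B_-$. Take $\mu_0\in\mathcal D_G^\pm$ with $\pm\mu_0\ge0$ on $B_\pm$. By Proposition \ref{irred}(b), there is an admissible irreducible $\mu\in\mathcal D_G^\pm$ so close to $\mu_0$ that $a\in B_+$ and $b\in B_-$. Then $\sigma(a)\sigma(b)<0$. Theorem \ref{single}, applied on $(t_1,T)$, shows that $\cR_T(\rho^0)$ is dense.

Finally, $\cP_T^*\ne L^2$, the cones $\cP_T$ decrease with $T$, and $\cP_T=\bigcap_{\tau<T}\cP_\tau$. This gives the assertion on $T_*(\rho^0)$.
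\end{proof}

\begin{remark}
If $\overline\omega\subset\Omega$, there are smooth data with $0<T_*(\rho^0)<\infty$. To see this, fix an open set $\omega'\supset\overline\omega$ with $\overline{\omega'}\subset\Omega$. Let $\rho^0=f-g$, with nonzero nonnegative $f,g\in C_c^\infty(\Omega\setminus\overline{\omega'})$. We first fix $g$. We then fix $\int f$ so large that $\Ds\rho^0=-K*\rho^0\le-1$ in $\omega'$, wherever $f$ is supported.

Take a smooth $0\le\xi\le1$ with $\xi=0$ in $\omega$ and $\xi=1$ outside $\omega'$. Put $\psi:=\rho^0-(1+\|\Ds\rho^0\|_\infty)\,t\xi$. For small $t$, independently of $v$, we have $\psi_t+\Ds\psi\le0=v\chi_\omega\psi$. Lemma \ref{comp} gives $\rho\ge\psi=0$ in $\omega$, so $T_*(\rho^0)>0$ by Lemma \ref{pos}.

The first eigenvalue $\lambda_D$ of $A_\infty$ is simple, with a normalized eigenfunction $\phi_D>0$ in $D$. We have $\phi_D\le CS(1)\chi_\Omega$, and this bound tends to $0$ at the Lipschitz boundary $\partial\Omega$. Placing the support of $f$ close to $\partial\Omega$, we get $\langle\rho^0,\phi_D\rangle<0$. Since $e^{\lambda_Dt}S_\infty(t)\rho^0\to\langle\rho^0,\phi_D\rangle\phi_D$, the flux at a given $x\in\omega$ is negative for large $t$. It is positive for small $t$, so $T_*(\rho^0)<\infty$.
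\end{remark}

\section{Optimal states and exact controllability}\label{secappl}
The problem \eqref{opt} is not convex, and the uniqueness of its solutions was left open in \cite{MKW}. However, $\overline{\cR_T(\rho^0)}$ is always convex by Theorem \ref{class}. As a consequence, all optimal final states have the same limit.

\begin{corollary}\label{coropt}
Let $\rho^0,\rho^d\in L^\infty$, and let $\rho^*$ be the projection of $\rho^d$ onto $\overline{\cR_T(\rho^0)}$ in $L^2$. Let $\alpha_n\downarrow0$, $m_n\to-\infty$ and $M_n\to+\infty$. Let $\rho^n$ be the state associated with any minimizer of \eqref{opt} for these parameters. Then $\rho^n(\cdot,T)\to\rho^*$ in $L^2$, and the optimal values tend to $\frac12\|\rho^*-\rho^d\|_2^2$. If $\rho^0\ne0$ and $T>T_*(\rho^0)$, then $\rho^*=\rho^d$.
\end{corollary}
\begin{proof}
Minimizers exist by \cite[Theorem 4.1]{MKW}. Let $J_n$ be the optimal value. Every fixed $v\in L^\infty(\omega_T)$ satisfies the constraints for large $n$, so $\limsup_n2J_n\le\|\rho^*-\rho^d\|_2^2$. On the other hand, the projection inequality for closed convex sets gives
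\[
\|\rho^n(T)-\rho^*\|_2^2+\|\rho^*-\rho^d\|_2^2\le\|\rho^n(T)-\rho^d\|_2^2\le2J_n.
\]
Both limits follow. The last assertion is contained in Theorem \ref{class}.
\end{proof}

For our last result we recall the following theorem from \cite{BWZ}. Let $\Omega=(-1,1)$, $s>1/2$, $\tau>0$, and let $B\subset\Omega$ be a nonempty open interval. For every $z^0\in L^2$, there is $h\in L^\infty(B\times(0,\tau))$ with $\|h\|_\infty\le C\|z^0\|_2$ such that the solution of $z_t+Az=h\chi_B$, $z(0)=z^0$, satisfies $z(\tau)=0$. The constant $C$ does not depend on $z^0$.

\begin{corollary}\label{corexact}
Let $\Omega=(-1,1)$, $1/2<s<1$, $\rho^0\in L^2\setminus\{0\}$ and $T>T_*(\rho^0)$. Then $S(T)f\in\cR_T(\rho^0)$ for every $f\in L^2\setminus\{0\}$. In particular, every eigenfunction of $A$ is reached exactly.
\end{corollary}
\begin{proof}
Put $\widehat\rho(t):=S(t)f$. By Lemma \ref{ucp}, there are an interval $B\subset\omega$, times $T_*(\rho^0)<t_0<t_1<t_2<T$ and $c>0$ such that $|\widehat\rho|\ge c$ on $B\times(t_1,t_2)$.

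Given $\varepsilon>0$, Theorem \ref{class} provides a control on $(0,t_0)$ with $\|\rho(t_0)-\widehat\rho(t_0)\|_2\le\varepsilon$. We take $v=0$ on $(t_0,t_1)$, so that $z^0:=\rho(t_1)-\widehat\rho(t_1)$ satisfies $\|z^0\|_\infty\le C\varepsilon$. Let $h$ be the additive control above, steering $z^0$ to $0$ on $(t_1,t_2)$, and let $z$ be the associated solution. Duhamel's formula gives $|z|\le C\varepsilon$.

For small $\varepsilon$, the control $v:=h\chi_B/(\widehat\rho+z)$ is therefore bounded, and it produces $\rho=\widehat\rho+z$ on $(t_1,t_2)$. Thus $\rho(t_2)=\widehat\rho(t_2)$, and we finish with $v=0$ on $(t_2,T)$.
\end{proof}

\end{document}
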